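# On the slow convergence that one function can force on every method, and on Newton's method, in nonconvex unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We characterize the rates of convergence that a single objective function, the same for all accuracies, can force on an arbitrary minimization method. Consider functions of $n\ge 11$ variables that are bounded below and have Lipschitz continuous derivatives of orders $1,\dots,p$, and let $\{\epsilon_k\}$ be positive and nonincreasing. Every deterministic method can be made to meet a gradient of norm at least $\epsilon_k$ at its $k$-th evaluation, for all $k$, if and only if $\sum_k\epsilon_k^{(p+1)/p}<\infty$. The lower bound also holds for randomized methods, with probability arbitrarily close to one. The bounds $\epsilon^{-2+\tau}$ and $\epsilon^{-3/2+\tau}$ of Cartis, Gould and Toint for steepest descent and cubic regularization thus extend to all methods, with $\tau$ replaced by an exact criterion. We also show that, in two variables, if the function is bounded below and its Hessian is Lipschitz continuous but possibly unbounded, Newton's method may need about $\exp(\epsilon^{-2+\tau})$ iterations with steps of unit length. This is essentially sharp for bounded steps that achieve the predicted decrease.

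## 1 Introduction

This paper concerns the number of evaluations needed to find a point with $\|\nabla f(x)\|\le\epsilon$ for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ need not be convex. For an integer $p\ge1$, our main assumption is

**AS.$p$** $f$ is bounded below and $\max(2,p)$ times continuously differentiable, and its derivatives of orders $1,\dots,p$ are globally Lipschitz continuous.

Under this assumption $O(\epsilon^{-(p+1)/p})$ evaluations suffice. The bound is achieved by steepest descent for $p=1$, by cubic regularization (ARC) for $p=2$ (Nesterov and Polyak, 2006), and by higher-order regularization in general (Birgin et al., 2017).

Cartis, Gould and Toint (2010) showed that the exponents for steepest descent and ARC cannot be lowered. For each $\tau>0$ they built univariate functions on which these methods need about $\epsilon^{-2+\tau}$ and $\epsilon^{-3/2+\tau}$ iterations, and a bivariate one on which Newton's method needs about $\epsilon^{-2+\tau}$. Each example is *one function, in a fixed dimension, that is slow for all $\epsilon$*. Each is, however, tailored to one method.

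Later work widened the class of methods but gave up one of these features. Cartis, Gould and Toint (2018) removed $\tau$ and covered a family of second-order methods, with functions that depend on $\epsilon$. Carmon, Duchi, Hinder and Sidford (2020) proved the bound $\Omega(\epsilon^{-(p+1)/p})$ for all methods, with both the function and the dimension depending on $\epsilon$. Fixed dimensions were studied by Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2025). For $p=1$, Zhou, Liu and Suzuki (2026) recently obtained $\Omega(\epsilon^{-2})$ for all randomized first-order methods when $n\ge7$. The preprint arXiv:2612.42959 shows that the randomized exponent first reaches two at $n=6$. These are worst-case bounds for each given $\epsilon$.

The order of the quantifiers matters. Gratton, Sim and Toint (2024) showed that on any fixed function the standard methods need only $o(\epsilon^{-(p+1)/p})$ evaluations. Hinder and Jiang (2026) showed that the resulting guarantee for steepest descent is tight, by converting non-asymptotic lower bounds into asymptotic ones on Hilbert spaces.

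Our first aim is a lower bound that has all three features: arbitrary methods, a fixed finite dimension, and one function for all accuracies. We prove that, for $n\ge11$ and under AS.$p$, a nonincreasing rate $\{\epsilon_k\}$ can be forced on every method exactly when

$$\sum_{k\ge0}\epsilon_k^{(p+1)/p}<\infty. \tag{1.2}$$

This cannot be obtained by placing $\epsilon$-dependent examples side by side. A method could jump straight to a piece built for a much smaller $\epsilon$, or stop at a critical point of an earlier piece. Our function has no critical point, and each of its parts stays hidden until the previous one has been traversed. Hiding a random descent path is an old idea, used by Aldous (1983) for local search and by Bubeck and Mikulincer (2020) in the present context. We claim no novelty for that idea, nor for hardness in fixed dimension at a single accuracy. Our proof is self-contained.

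Our second aim is to widen the known gap between Newton's method and ARC. The $O(\epsilon^{-3/2})$ bound for ARC needs only a lower bound on $f$ and a Lipschitz continuous Hessian. We show that under these assumptions Newton's method may be exponentially slow, and may fail altogether if its steps are allowed to grow. The closest earlier results concern trust-region methods with growing Hessian *approximations* (Powell, 1984; Diouane, Habiboullah and Orban, 2024), where linear growth leads to exponential bounds. We use the same mechanism, but with exact Hessians.

Section 2 constructs the hard function and Section 3 shows that it is hard for every method. Section 4 proves that (1.2) is necessary. Section 5 treats Newton's method, and Section 6 concludes.

## 2 A slowly descending valley in eleven variables

We write $x=(t,y)\in\mathbb R\times\mathbb R^{10}$ and call $t$ the time. Our function has a valley whose bottom descends along a random curve $y=\gamma(t)$. A deep valley in a smooth function is wide, and could be followed with long steps. We therefore lead the curve through nested cells whose floors do not depend on $y$. Measured from the nearest floor the valley is shallow, so it can be narrow, and the floor does not reveal where it runs.

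Let $q=p+1$. The letter $C$ denotes constants that depend only on $p$. The integer $m_0$ is assumed to exceed a threshold that also depends only on $p$. Fix a nondecreasing $C^\infty$ function $\Theta$ with $\Theta=0$ on $(-\infty,\frac15]$, $\Theta=1$ on $[\frac45,\infty)$ and $\Theta'\le2$. The data of the construction are lengths $\ell_m$, $m\ge m_0$, such that

$$\tfrac12\ell_m\le\ell_{m+1}\le\ell_m,\qquad m^{-2}\le 2^m\ell_m^q\le1,\qquad \sum_m2^m\ell_m^q<\infty. \tag{2.1}$$

**Epochs and cells.** For each $m\ge m_0$ there is an *epoch* $m$, within which we write $\ell=\ell_m$. The epoch is the parent of one *main cell* of size $2^m$. A cell of size $2^j$ with $j\ge m_0$ is the parent of $2^{j-j'}$ cells of size $2^{j'}$, where $j'=\lfloor7j/8\rfloor$. A cell of size less than $2^{m_0}$ is a *leaf*. The sizes occurring in an epoch are powers of two, each at least $2^{7m_0/8-1}$. Hence, for any fixed $\delta>0$,

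$$\text{the sum of }N^{-\delta}\text{ over the distinct sizes }N\text{ tends to zero as }m_0\to\infty, \tag{2.2}$$

uniformly in $m$.

Each cell or epoch $P$ has a size $N_P$, a radius $r_P$ and a width $w_P$:

$$\begin{array}{lll}
\text{cell:} & r_P=\ell N_P^{6/7}, & w_P=\ell N_P^{3/5};\\[2pt]
\text{epoch } m\ (N_P=2^m): & r_P=\ell N_P, & w_P=\ell m^2N_P^{3/4}.
\end{array}$$

If the cell $K$ has parent $P$, then

$$\max\left(\frac{r_K}{r_P},\frac{w_P}{r_K}\right)\le\frac{N_P^{-0.105}}{100}. \tag{2.3}$$

Indeed, the two ratios are at most $N_P^{-3/28}$ and $2N_P^{-3/20}$ when $P$ is a cell. They equal $N_P^{-1/7}$ and $m^2N_P^{-3/28}$ when $P$ is an epoch, and $3/28>0.105$.

**The timetable.** The epochs occupy consecutive time intervals, starting at $t=0$. An epoch consists of one *move*, which it owns, followed by the *life* of its main cell. The life $[\alpha_K,\beta_K]$ of a cell $K$ consists of

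> opening, move, life of the first child, move, …, life of the last child, move, closing.

The moves in this list are owned by $K$; a leaf has just one. A move owned by $P$ lasts $100r_P$. The opening and the closing of $K$ each last $100r_K$. A cell is *open* from the end of its opening to the start of its closing, and an epoch is open throughout.

A cell of size $N$ has at most $2N^{1/8}$ children, so its opening, closing and own moves together last at most $500\ell N^{55/56}$. The sizes of the children of a cell add up to the size of that cell. Summing over generations and using (2.2), we obtain

$$\beta_K-\alpha_K\le\ell N_K. \tag{2.4}$$

In particular, the life of $K$ contains at most $N_K$ moves. Epoch $m$ lasts between $100\cdot 2^m\ell_m$ and $101\cdot2^m\ell_m$. By (2.1) it ends before time $C2^{m(1-1/q)}$, and the epochs cover $[0,\infty)$. The timetable is not random.

**The curve.** Number the moves $1,2,\dots$ in time order, and let move $i$ start at $t_i$. Let $\xi_1,\xi_2,\dots$ be independent and uniform in the unit ball of $\mathbb R^{10}$. The continuous curve $\gamma$ vanishes for $t\le0$ and is constant during each opening and each closing. During move $i$, owned by $P$, we set

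$$\gamma(t)=(1-\lambda)\gamma(t_i)+\lambda\,(c_P+r_P\xi_i),\qquad \lambda=\Theta\left(\frac{t-t_i}{100r_P}\right). \tag{2.5}$$

Here the centre $c_P$ is $0$ for an epoch and $\gamma(\alpha_P)$ for a cell. Induction from the leaves, using (2.3), gives

$$\|\gamma(t)-c_K\|\le2r_K\quad\text{for }t\in[\alpha_K,\beta_K]. \tag{2.6}$$

The radii of the epochs are nondecreasing, so every move owned by a cell or epoch $P$ has length at most $3r_P$. Thus

$$\|\gamma'\|\le0.06\ \text{ everywhere},\qquad \|\gamma^{(k)}\|\le Cr_P^{1-k}\ \text{ during a move owned by }P\quad(1\le k\le q). \tag{2.7}$$

We write $u=y-\gamma(t)$.

**The function.** For $z\ge0$ let $W(z)=z^q(1+z^2)^{1-q/2}$. For $z>0$, $1\le k\le q$ and $2\le s\le q$,

$$2\le \frac{zW'(z)}{W(z)}\le q,\qquad |W^{(k)}(z)|\le C\frac{W(z)}{z^k},\qquad W(z)\le z^s. \tag{2.8}$$

Consequently $a^2W(z)\le W(az)\le a^qW(z)$ for $a\ge1$. Since $\ell\le2^{-m_0/q}$, we also have $\frac12\ell^q\le W(\ell)\le\ell^q$.

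Let $W_\ell(z)=\Theta(z/\ell)W(z)$ for $z>0$, and $W_\ell(z)=0$ otherwise. This function is smooth and nondecreasing. It equals $W$ on $[\ell,\infty)$ and is at least $W-\ell^q$ on $[0,\infty)$.

We define the *terms*

$$h_\gamma(x)=W(\|u\|),\qquad h_\infty(x)=\sqrt{1+\|x\|^2},$$

and, for each cell $K$ and only for $\alpha_K<t<\beta_K$,

$$h_K(x)=\ell^qN_K+\ell^p(t-\alpha_K)+3W_\ell\big(\|y-c_K\|-\varrho_K(t)\big)+W_\ell(t-\beta_K+100r_K), \tag{2.9}$$

where $\varrho_K(t)=3r_K\,\Theta\big((t-\alpha_K)/(100r_K)\big)$. The first two summands form the floor of $K$. The third is its side wall and the fourth its end wall.

The terms are combined by a smoothed minimum. Let $\vartheta_1,\vartheta_2,\dots$ be auxiliary independent variables with distribution function $\Theta(z-1)$, and put

$$S(a_1,\dots,a_j)=\mathbb E\min_i\vartheta_ia_i.$$

For positive arguments $S=\int_0^\infty\prod_i[1-\Theta(z/a_i-1)]\,dz$, so $S$ is smooth there. It is homogeneous of degree one. Since $1\le\vartheta_i\le2$, its partial derivatives are nonnegative with sum at least one. For the same reason, an argument exceeding twice the smallest may be deleted without changing $S$.

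Let $h(x)$ be the value of $S$ on all the terms defined at $x$, and let $\underline h(x)$ be the least of them. A term is *active* at $x$ if it is at most $2\underline h(x)$.

Finally, let $\Lambda(0)=0$ and $\Lambda'=\frac12\ell_{m_0}^p$ for $t\le0$. During epoch $m$, which starts at $\tau_m$ say, let

$$\Lambda'(t)=\tfrac12\ell_m^p+\tfrac12(\ell_{m+1}^p-\ell_m^p)\,\Theta\big((t-\tau_m)/\ell_m\big),$$

so that $2^{-q}\ell^p\le\Lambda'\le\frac12\ell^p$. Our function is

$$f_1(x)=h(x)-\Lambda(t). \tag{2.10}$$

We first determine where each term can be active.

**Lemma 2.1.** *Let $\eta=10^{-q}/3$.*

*(a) If $P$ is open at time $t$, then $\underline h(x)\le\eta W(\max(\|u\|,w_P))$. In particular, $h_\gamma$ is then active only if $\|u\|\le w_P$.*

*(b) The term $h_K$ is active only if $\|u\|\le10r_K$. It is inactive when $t$ is within $r_K$ of $\alpha_K$ or $\beta_K$.*

*(c) At most four terms are active at any point.*

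**Proof.** (a) First let $P$ be epoch $m$, and put $z=\max(\|u\|,w_P)$. By (2.1), $\ell\ge2^{-m/q}/m$. Since $q\ge2$,

$$z\ge m2^{m(3/4-1/q)}\ge m2^{m(1-1/q)/2}.$$

Hence $h_\infty\le1+2t+z\le Cz^2/m\le\eta W(1)z^2\le\eta W(z)$.

Now let $P$ be a cell, and assume the claim for its parent $Q$, which is also open. If $\|u\|>r_P$, then $\|u\|>w_Q$ by (2.3), and the claim for $Q$ suffices. If $\|u\|\le r_P$, both walls of $P$ vanish, by (2.6) and because $P$ is open. Then (2.4) gives

$$h_P\le2\ell^qN_P, \tag{2.11}$$

and $2\ell^qN_P\le\frac12\eta\ell^qN_P^{6/5}\le\eta W(w_P)$.

(b) Part (a) for the parent of $K$, with (2.3), gives $\underline h\le\eta W(\max(\|u\|,r_K))$.

- If $\|u\|\ge10r_K$, the argument of the side wall is at least $\|u\|-5r_K\ge\|u\|/2$. So $h_K\ge2^{-q}W(\|u\|)>2\underline h$.
- If $\|u\|\le10r_K$ and $t\ge\beta_K-r_K$, the end wall gives $h_K\ge W(r_K)\ge3\eta W(10r_K)>2\underline h$.
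- If $t\le\alpha_K+r_K$, then $\varrho_K=0$ and $u=y-c_K$. So $h_K\ge\ell^q(N_K-3)+3h_\gamma>2\underline h$.

(c) The cells whose terms are defined at $x$ form a chain of ancestors. Suppose $h_K$ is active and the parent $P$ of $K$ is a cell. Then $\|u\|\le10r_K\le r_P$, so (2.11) holds. Every cell $Q$ above $P$ has $h_Q\ge\ell^qN_Q>4\ell^qN_P$ and is therefore inactive. Thus at most two cells have active terms. □

By (b), terms appear and disappear only where they are inactive. Near any point $x$, the function $h$ is therefore $S$ applied to the terms active at $x$.

**Lemma 2.2.** *Every realization of $f_1$ satisfies AS.$p$.*

**Proof.** We have $h\ge0$ and $\sup\Lambda\le101\sum_m2^m\ell_m^q$, so $f_1$ is bounded below. The derivatives of $\Lambda$ of orders $2,\dots,q$ are bounded. The function $h$ is smooth where $u\ne0$. Near a point with $u=0$ it is a constant multiple of $W(\|u\|)$, which is of class $C^{\max(2,p)}$. It therefore suffices to bound $D^sh$ where $u\neq0$, for each $s\in\{2,\dots,q\}$.

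We claim that every term $a$ satisfies, at the points where it is active,

$$\|D^ka\|\le Ca^{1-k/s}\qquad(1\le k\le s). \tag{2.12}$$

For $h_\infty$, this follows from $\|D^kh_\infty\|\le Ch_\infty^{1-k}$ and $h_\infty\ge1$.

For $h_\gamma$, Lemma 2.1(a) gives $\|u\|\le w_P\le r_P$ during a move owned by $P$. So (2.7) yields $\|D^ku\|\le C\|u\|^{1-k}$, and this is trivial when $\gamma$ is at rest. The chain rule and (2.8) then give $\|D^kh_\gamma\|\le CW(\|u\|)\|u\|^{-k}\le Ch_\gamma^{1-k/s}$.

For $h_K$, the floor is affine with slope $\ell^p\le(\ell^q)^{1-1/s}\le h_K^{1-1/s}$. Let $z$ be the argument of either wall; we may assume $z\ge\ell/5$. Then $\|D^kz\|\le Cz^{1-k}$. For the end wall this is clear, and for the side wall it follows from $z\le\|y-c_K\|\le12r_K$. Since $|W_\ell^{(k)}(z)|\le CW(z)z^{-k}$, the $k$-th derivative of the wall is at most $CW(z)z^{-k}\le CW(z)^{1-k/s}$. Finally $W(z)\le W_\ell(z)+\ell^q\le h_K$, which proves (2.12).

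At most four terms are active, and they lie in $[\underline h,2\underline h]$. By homogeneity, the $j$-th derivatives of $S$ at these arguments are at most $C\underline h^{1-j}$. Each summand in the chain rule for $D^sh$ is thus at most

$$C\,\underline h^{1-j}\prod_{i=1}^j\underline h^{1-k_i/s}=C,\qquad\text{where }k_1+\dots+k_j=s.\qquad\square$$

**Lemma 2.3.** *If $t$ is not later than the end of epoch $m$, or if $h_\infty$ is the only active term at $x$, then $\|\nabla f_1(x)\|\ge2^{-q-1}\ell_m^p$.*

**Proof.** For $t\le0$, the only terms are $h_\gamma$ and $h_\infty$. Both are nonincreasing in $t$, so $\partial_tf_1\le-\frac12\ell_{m_0}^p$.

Now let $t>0$, and let $\ell$ belong to the epoch containing $t$. If only $h_\gamma$ is active, the derivative of $f_1$ along $(1,\gamma')$ is $-\Lambda'$. Hence $\|\nabla f_1\|\ge2^{-q-1}\ell^p$.

Otherwise some other term is active. It is at least $2\ell^q$ and at most $2h_\gamma$, so $\|u\|\ge\ell$. Consider the vector

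$$v=\big(1,\ \gamma'+u/\|u\|\big),\qquad \|v\|\le2.$$

We show that every active term has derivative at least $\ell^p$ along $v$.

- For $h_\gamma$, this derivative is $W'(\|u\|)\ge2W(\|u\|)/\|u\|\ge2W(\ell)/\ell\ge\ell^p$.
- For $h_K$, the floor contributes $\ell^p$ and the end wall a nonnegative amount. During the opening $u=y-c_K$, so the argument of the side wall has derivative $1-\varrho_K'>0$. After the opening, the side wall vanishes unless $\|y-c_K\|\ge3r_K$. By (2.6), the angle between $u$ and $y-c_K$ then has cosine at least $\sqrt5/3$. So the argument has derivative at least $\sqrt5/3-0.06>0$.
- If $h_\infty$ is active, then $\|u\|^2\ge h_\gamma\ge\frac12$. Since $\|\gamma\|\le0.06t$, its derivative is
$$\frac{t+(\gamma+u)^T(\gamma'+u/\|u\|)}{h_\infty}\ge\frac{0.9\,(t+\|u\|)}{3\,(t+\|u\|)}=0.3\ge\ell^p.$$

The partial derivatives of $S$ are nonnegative with sum at least one. The derivative of $f_1$ along $v$ is therefore at least $\ell^p-\Lambda'\ge\frac12\ell^p$. If only $h_\infty$ is active, it is at least $0.3-\Lambda'\ge0.2$. The lemma follows because $\{\ell_m\}$ is nonincreasing and small. □

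## 3 Slow convergence of every method

A *method* generates points $x_0,x_1,\dots$. Each $x_k$ is a measurable function of a random seed, independent of $f$, and of the *answers* at $x_0,\dots,x_{k-1}$. The answer at $x$ consists of $f(x)$ and all partial derivatives, of every order, that exist at $x$. The sequence includes every point at which anything is evaluated, such as the trial points of a linesearch. We write

$$g_k=\nabla f(x_k),\qquad G_k=\min_{j\le k}\|g_j\|.$$

Our goal is to show that a method applied to $f_1$ must, for the most part, discover the $\xi_i$ one at a time.

Let $\mathcal F_i$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_i$. We say that the move immediately before the life of $K$ *leads to* $K$. Define

$$Z_K=\{x:\ \alpha_K\le t\le\beta_K,\ \|y-c_K\|\le12r_K\}.$$

By Lemma 2.1(b) and (2.6), $h_K$ is inactive outside $Z_K$. Let $E_i$ be the set of points with $t_i\le t\le t_{i+1}$ at which $h_\gamma$ is active, together with $Z_K$ if move $i$ leads to a cell $K$. This set depends only on $\xi_1,\dots,\xi_i$, and each point lies in finitely many $E_i$.

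Suppose that $x\notin\bigcup_{j>i}E_j$. The terms active at $x$ are then among

- $h_\infty$,
- those $h_K$ defined at $x$ for which one of the first $i$ moves leads to $K$, and
- $h_\gamma$, if $t<t_{i+1}$.

For any $x$, the *$i$-answer* at $x$ is the answer computed from (2.10) using only the terms in this list. It depends only on $x$ and $\xi_1,\dots,\xi_i$. It is the true answer whenever $x\notin\bigcup_{j>i}E_j$.

Fix an epoch $m$. Let move $i+1$ lie in the life of its main cell, and let $j\ge i+2$. We define $P(i,j)$ to be the smallest cell whose life contains moves $i+1$ and $j$. If there is no such cell, $P(i,j)$ is epoch $m$.

**Lemma 3.1.** *Let $i$ be as above, let $x$ be $\mathcal F_i$-measurable, and let $P$ be epoch $m$ or one of its cells. Then*

$$\operatorname{Prob}\big[\,x\in E_j\text{ for some }j\ge i+2\text{ with }P(i,j)=P\ \big|\ \mathcal F_i\,\big]\le N_P^{-1.05}.$$

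**Proof.** First let $P$ be a cell, with parent $Q$. We claim that the relevant sets $E_j$ are covered by sets of three types:

1. $Z_K$, where $K$ is a child of $P$ and the move leading to $K$ has index greater than $i$;
2. the points with $\|u\|\le w_P$ and $t$ in a move $j\ge i+2$ owned by $P$, where move $j-1$ is the last move of a child $K$ of $P$;
3. the points with $\|u\|\le w_Q$ and $t$ in the closing of $P$, where the last move of $P$ has index greater than $i$.

If move $j$ lies in the life of a child $K$, then $E_j\subset Z_K$ by Lemma 2.1(a), (2.3) and (2.6). By minimality of $P$, move $i+1$ precedes the life of $K$. So $Z_K$ is of type 1.

Otherwise $P$ owns move $j$. This is not the first move of $P$, because move $i+1$ comes earlier in the life of $P$. By Lemma 2.1(a), the part of $E_j$ during the move lies in a set of type 2. The rest lies in a set of type 1 or 3.

We now bound the conditional probability that $x$ lies in one given set.

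For type 1, $c_K=c_P+r_P\xi_l$ with $l>i$. Conditioning on all the other $\xi$'s gives the bound $(12r_K/r_P)^{10}$. For type 3, the same argument gives $(w_Q/r_P)^{10}$. For type 2, (2.5) reads

$$\gamma(t)=(1-\lambda)(c_K+r_K\xi_{j-1})+\lambda(c_P+r_P\xi_j).$$

Here $j-1>i$, and $\lambda$, $c_K$ and $c_P$ do not depend on $\xi_{j-1}$ or $\xi_j$. One of these two vectors has a coefficient of at least $r_K/2$. Conditioning on everything but that vector gives the bound $(2w_P/r_K)^{10}$.

By (2.3) and $N_Q\ge N_P$, each of these bounds is at most $(0.12)^{10}N_P^{-1.05}$. The time intervals of the sets are not random and have disjoint interiors. At most two of them contain the time coordinate of $x$, so the result follows for cells.

If $P$ is epoch $m$, then move $j$ belongs to a later epoch $P'$. The same argument covers $E_j$ by sets of types 1 and 2 for $P'$. The only change is that, in type 2, $K$ is the main cell of the epoch preceding $P'$. Its radius is at least half that of the main cell of $P'$. Each probability is thus again at most $(0.12)^{10}N_{P'}^{-1.05}\le(0.12)^{10}N_P^{-1.05}$, and again at most two sets matter. □

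**Lemma 3.2.** *For every method applied to $f_1$ and every $m\ge m_0$, with probability at least $1-4\cdot2^{-m/20}$,*

$$\|g_k\|\ge2^{-q-1}\ell_m^p\quad\text{for all }k<2^{m-m_0}.$$

**Proof.** By conditioning on the seed, we may assume that the method is deterministic. Let $i_0$ and $i_*$ be the first and last moves of epoch $m$. Define a counter by

$$i_{k+1}=\max\big(\{i_k+1\}\cup\{j:\ x_k\in E_j\}\big). \tag{3.1}$$

For each $i\ge i_0$ we define an $\mathcal F_i$-measurable point $\tilde x_i$ by a simulation. Run the method on $i$-answers, and update the counter by (3.1) using only the indices $j\le i$. This counter reaches exactly $i$ at some step $k$, and $\tilde x_i$ is the simulated $x_k$.

If $i_k=i$ in the true run, then $x_0,\dots,x_{k-1}$ avoid $\bigcup_{j>i}E_j$, so the two runs agree up to step $k$. Thus

$$i_k=i\quad\text{implies}\quad x_k=\tilde x_i. \tag{3.2}$$

Let $P$ be epoch $m$ or one of its cells. Call $P$ *breached* if $\tilde x_i\in E_j$ for some pair $(i,j)$ with $P(i,j)=P$. At most $N_P$ values of $i$ are involved, so by Lemma 3.1 this event has probability at most $N_P^{-1/20}$. For a cell, the same bound holds conditionally on the $\xi$'s of all moves before its life. The event is determined by the $\xi$'s up to the last move of the cell.

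Consider, in time order, the $M=2^m/N$ cells of a given size $N<2^m$, and put $\pi=N^{-1/20}$. Their breach indicators, minus their conditional expectations, are martingale differences of variance at most $\pi$. By Chebyshev's inequality, the fraction of these cells that are breached exceeds $\pi+\sqrt\pi$ with probability at most $1/M$. The sum of $1/M$ over the sizes $N<2^m$ is at most $2\cdot2^{-m/8}$. The sum of $\pi+\sqrt\pi$ is at most $\frac12$, by (2.2).

Hence, with probability at least $1-4\cdot2^{-m/20}$, neither the epoch nor its main cell is breached, and at least half of the leaves lie in no breached cell. The epoch has at least $2^{m-m_0+1}$ leaves, so there are at least $2^{m-m_0}$ such leaves.

Let $l$ be the move of one of them. If the counter skipped $l$, we would have $i_k<l<i_{k+1}$ for some $k$. By (3.1) and (3.2), $P(i_k,i_{k+1})$ would be breached. But this is the epoch or a cell containing the leaf, a contradiction.

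The counter therefore takes at least $2^{m-m_0}$ values in $(i_0,i_*]$. It follows that $x_k\notin\bigcup_{j>i_*}E_j$ for all $k<2^{m-m_0}$. At such a point, either the time is not later than the end of epoch $m$, or only $h_\infty$ is active. Lemma 2.3 completes the proof. □

It remains to choose the lengths $\ell_m$.

**Theorem 3.3.** *Let $p\ge1$, $n\ge11$ and $\nu\in(0,1)$. Let $\{\epsilon_k\}$ be a positive nonincreasing sequence satisfying (1.2). There is a random function $f$ on $\mathbb R^n$, every realization of which satisfies AS.$p$, such that for every method*

*(i) with probability at least $1-\nu$, $G_k\ge\epsilon_k$ for all $k\ge0$;*

*(ii) with probability one, $G_k\ge\epsilon_k$ for all sufficiently large $k$;*

*(iii) $\operatorname{Prob}[G_k<\epsilon_k]\le\nu\,(k+1)^{-1/20}$ for each $k\ge0$.*

**Proof.** Adding variables on which $f$ does not depend reduces the claim to $n=11$. Increase $m_0$ until $4\sum_{m\ge m_0}2^{-m/20}\le\nu$.

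Put $k_m=\lfloor2^{m-m_0-1}\rfloor$ and $a_m=\epsilon_{k_m}^{1/p}$. By (1.2) and Cauchy's condensation test, $\sum_m2^ma_m^q<\infty$. Choose $\kappa>0$ with $2^m(\kappa a_m)^q\le1$ for all $m\ge m_0$, and set

$$b_m=\max\big(\kappa a_m,\ (m^22^m)^{-1/q}\big),\qquad \ell_{m_0}=b_{m_0},\qquad \ell_{m+1}=\max\big(b_{m+1},\tfrac12\ell_m\big).$$

The sequence $\{b_m\}$ is nonincreasing and $\sum_m2^mb_m^q<\infty$. Since $q\ge2$,

$$2^{m+1}\ell_{m+1}^q\le\max\big(2^{m+1}b_{m+1}^q,\ \tfrac12\,2^m\ell_m^q\big).$$

These facts give (2.1).

Let $f=2^{q+1}\kappa^{-p}f_1$. By Lemma 3.2, outside an event $B_m$ of probability at most $4\cdot2^{-m/20}$, we have $G_k\ge\epsilon_{k_m}$ for all $k<2^{m-m_0}$. Each $k$ satisfies $k_m\le k<2^{m-m_0}$ for exactly one $m$, and then $G_k<\epsilon_k$ implies $B_m$. This gives (iii). The union bound gives (i), and the Borel–Cantelli lemma gives (ii). □

The distribution of $f$ does not depend on the method. Part (iii) therefore also applies to methods that are told the target accuracy and behave differently for each target.

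## 4 How slow can every method be?

We now check that (1.2) cannot be weakened. The argument is the standard one for regularization methods (Nesterov and Polyak, 2006; Birgin et al., 2017).

Start from $x=0$ with $\sigma=1$. Let $T(s)$ be the Taylor polynomial of degree $p$ of $f$ at $x$. Let $s$ be the lexicographically first global minimizer of $T(s)+\sigma\|s\|^q$, and evaluate $f$ and its derivatives at $x+s$. If

$$f(x+s)\le f(x)-\tfrac12\sigma\|s\|^q, \tag{4.1}$$

replace $x$ by $x+s$. Otherwise double $\sigma$.

Let $L$ be the Lipschitz constant of the $p$-th derivative. Then $f(x+s)\le T(s)+L\|s\|^q\le f(x)-(\sigma-L)\|s\|^q$, so (4.1) holds once $\sigma\ge2L$. Hence $\sigma$ stays bounded and only finitely many steps are rejected. Since $f$ is bounded below, the sum of $\|s\|^q$ over all steps is finite. Optimality of $s$ gives $\|\nabla f(x+s)\|\le(L+q\sigma)\|s\|^p$. This deterministic method therefore achieves

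$$\sum_k\|g_k\|^{(p+1)/p}<\infty \tag{4.2}$$

on every function satisfying AS.$p$. We obtain the following characterization.

**Theorem 4.1.** *Let $p\ge1$ and $n\ge11$, and let $\{\epsilon_k\}$ be positive and nonincreasing. The following are equivalent.*

*(a) $\sum_k\epsilon_k^{(p+1)/p}<\infty$.*

*(b) For every deterministic method there is a function on $\mathbb R^n$ satisfying AS.$p$ on which $\|g_k\|\ge\epsilon_k$ for all $k\ge0$.*

*(c) For every countable family of methods, possibly randomized, there is one function on $\mathbb R^n$ satisfying AS.$p$ on which each of them has, almost surely, $G_k\ge\epsilon_k$ for all sufficiently large $k$.*

**Proof.** Assume (a). Theorem 3.3(i) gives (b). By Theorem 3.3(ii) and Fubini's theorem, almost every realization of $f$ has the property in (c) for a given method, and hence for countably many methods at once. Conversely, (b) or (c), applied to the method above, gives (a) by (4.2). □

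For example, take $\epsilon_k=[(k+2)\log^{1+\tau}(k+2)]^{-p/(p+1)}$ with $\tau>0$. For every deterministic method, one function of eleven variables then forces at least a constant multiple of

$$\frac{\epsilon^{-2}}{|\log\epsilon|^{1+\tau}}\quad(p=1),\qquad\qquad \frac{\epsilon^{-3/2}}{|\log\epsilon|^{1+\tau}}\quad(p=2)$$

evaluations for all small $\epsilon$. With $\tau=0$ this is impossible. For $p=2$ the function has a bounded and globally Lipschitz continuous Hessian.

## 5 Much slower convergence of Newton's method

We turn to the iteration $x_{k+1}=x_k+s_k$, where $s_k=-H_k^{-1}g_k$ and $H_k=\nabla^2f(x_k)$. We call a run *regular* if, for all $k$,

$$H_k\text{ is positive definite}\quad\text{and}\quad f(x_{k+1})=f(x_k)+g_k^Ts_k+\tfrac12s_k^TH_ks_k. \tag{5.1}$$

These conditions are taken from Cartis, Gould and Toint (2010). They ensure that the full step passes an Armijo test with parameter at most $\frac12$, and that it is very successful in any trust region containing it. We assume only

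**AS.H** $f$ is bounded below and twice continuously differentiable, with a globally Lipschitz continuous Hessian.

This is all that the argument of Section 4 uses when $p=2$. Unlike AS.2, it allows the Hessian to be unbounded.

Consider first a regular run with bounded steps. By AS.H, $\|H_k\|\le c(k+1)$ for some $c$. Then

$$f(x_k)-f(x_{k+1})=\tfrac12g_k^TH_k^{-1}g_k\ge\frac{\|g_k\|^2}{2c(k+1)},$$

and therefore

$$\sum_k\frac{\|g_k\|^2}{k+1}<\infty. \tag{5.2}$$

To see that no better rate can be guaranteed, let $\{\epsilon_k\}$ be positive and bounded. Choose numbers $t_k$ with $t_0\ge1$ and $d_k=t_{k+1}-t_k\ge1$, and suppose that

$$a_k=2\epsilon_k^2/t_k\quad\text{satisfies}\quad\sum_ka_k<\infty. \tag{5.3}$$

Let $\chi$ be smooth, equal to one near $0$, and zero outside $(-\frac15,\frac15)$. Writing $z_k=(t-t_k)/d_k$, define

$$\phi(t)=\sum_k\epsilon_k\,\chi(t-t_k)(1-z_k),\qquad \psi(t)=\sum_ka_k\Big[\chi(t-t_k)\big(\tfrac12z_k^2-z_k\big)-\tfrac12\Theta(t-t_k)\Big].$$

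Both functions are smooth and bounded, and so is each of their derivatives. For $(t,y)\in\mathbb R^2$, let

$$f_2(t,y)=\tfrac12ty^2+|y|^3+\max(0,-t)^3+\phi(t)\sin y+\psi(t).$$

Each summand has a globally Lipschitz continuous Hessian. The first three have a nonnegative sum, because $|t|y^2\le|t|^3+|y|^3$. Thus $f_2$ satisfies AS.H.

At $x_k=(t_k,0)$ we find

$$f_2(x_k)=-\tfrac12\sum_{j<k}a_j,\qquad g_k=\begin{pmatrix}-a_k/d_k\\ \epsilon_k\end{pmatrix},\qquad H_k=\begin{pmatrix}a_k/d_k^2&-\epsilon_k/d_k\\-\epsilon_k/d_k&t_k\end{pmatrix}.$$

The matrix $H_k$ has a positive diagonal and determinant $\epsilon_k^2/d_k^2$, so it is positive definite. The step $s_k=(d_k,0)^T$ solves $H_ks_k=-g_k$. Moreover,

$$g_k^Ts_k+\tfrac12s_k^TH_ks_k=-\tfrac12a_k=f_2(x_{k+1})-f_2(x_k).$$

Hence $\{x_k\}$ is a regular run with $\|g_k\|\ge\epsilon_k$ for all $k$. Taking $t_k=k+1$ and recalling (5.2) proves part (a) below. Taking $t_k=(k+1)^2$ and $\epsilon_k=1$ proves part (b).

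**Theorem 5.1.** *(a) Let $\{\epsilon_k\}$ be positive and nonincreasing. There are a function on $\mathbb R^2$ satisfying AS.H and a regular run of Newton's method with bounded steps and $\|g_k\|\ge\epsilon_k$ for all $k$ if and only if*

$$\sum_k\frac{\epsilon_k^2}{k+1}<\infty.$$

*In that case all steps may be taken of unit length.*

*(b) There are a function on $\mathbb R^2$ satisfying AS.H and a regular run of Newton's method with $\|s_k\|=2k+3$ and $\|g_k\|\ge1$ for all $k$.*

For $\tau\in(0,2)$, part (a) applies to $\epsilon_k=(\log(k+2))^{-1/(2-\tau)}$. On one function, Newton's method then needs at least

$$\exp\big(\epsilon^{-2+\tau}\big)-2$$

iterations for every $\epsilon\in(0,1)$, whereas ARC needs $O(\epsilon^{-3/2})$.

The same iterates are produced by a trust-region method that solves its subproblems exactly, starts with radius at least one, and does not reduce the radius after very successful iterations. If the radius starts at three and is doubled after such iterations, the method follows the run in part (b), and its gradients never become small.

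## 6 Conclusions

For functions of at least eleven variables satisfying AS.$p$, convergence of $\sum_k\epsilon_k^{(p+1)/p}$ is necessary and sufficient for a nonincreasing rate $\{\epsilon_k\}$ to be enforceable on every method by a single function. The slow convergence that Cartis, Gould and Toint exhibited for steepest descent and ARC is therefore a property of the problem class. Randomization and derivatives of higher order do not remove it.

For regular runs of Newton's method with bounded steps, and with the Hessian assumed only to be Lipschitz continuous, the corresponding series is $\sum_k\epsilon_k^2/(k+1)$. In that setting the gap between Newton's method and ARC is exponential.

Several questions are left open. We have not tried to minimize the dimension, and we do not know the smallest $n$ for which Theorem 4.1 holds. The gradient of $f_1$ is Lipschitz continuous but, unlike that of the original example for steepest descent, it is not bounded. We have not determined whether a bound on the gradient changes the criterion. Finally, $f_1$ has unbounded level sets and does not attain its infimum, so our results say nothing about problems with compact level sets.
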